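# ON THE LIMITS OF PATTERN CLASSIFICATION FROM A DEPENDENT TRAINING SEQUENCE UNDER UNIFORM BOUNDS ON CONDITIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

This paper asks how accurately two categories can be learned from a training sequence which is neither independent nor identically distributed. In [14], M. Watanabe measured dependence by the largest difference between the density of an observation and its conditional density given the history $k$ steps earlier. For Lipschitz densities on $R^N$, under conditions on this difference and on the drift of the marginals, he bounded the mean integrated squared error of the recursive discriminant function of [15] by a multiple of $b_n=\max\{h_n,(nh_n^N)^{-1}\}$, where $h_n$ is the bandwidth. For supports of measure at most $M$, he deduced a bound of order $(Mb_n)^{1/2}$ for the excess probability of misclassification. We determine how far these bounds can be lowered by any procedure.

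Let the densities be bounded and smooth of order $s$, and let the above difference be at most $g_k$. Here $g$ is an **arbitrary** non-increasing sequence in $[0,\infty]$ with $g_0=\infty$. In the absence of drift, we prove that the minimax mean integrated squared error on $R^N$ has the order

$$
\inf_{0<h\le1}\Big\{h^s+\frac1n\sum_{k=0}^{n-1}\min(g_k,h^{-N})\Big\}.\tag{1.1}
$$

We also find the order under arbitrary bounds on the one-step drift, and the orders of both risks for every finite $M$ above a fixed constant. No logarithmic factors are lost, and the constants do not depend on $n$, $g$, $M$ or the drift bounds. The following are consequences.

* For Lipschitz densities and non-increasing bounds on dependence and drift, Watanabe's two conditions are necessary and sufficient for the minimax error to have his best order $n^{-1/(N+1)}$.
* Under his hypotheses with $b_n=n^{-\beta}$ and fixed $M$, his classification rate $n^{-\beta/2}$ can be improved to $n^{-\min\{\beta,1/(N+2)\}}$, and no further.
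* The minimax excess probability of misclassification on supports of measure at most $M_n$ tends to zero if and only if $M_n$ times the minimax squared error on $R^N$ tends to zero.

For independent observations, the rates on unbounded supports are due to Juditsky and Lambert-Lacroix [8] and Goldenshluger and Lepski [6]. Classification on a fixed support was treated by Yang [16], and density estimation under drift by Mazzetto and Upfal [10]. For dependent observations, variance bounds by sums of density differences appear in [14] and in Castellana and Leadbetter [4]. The closest lower bounds known to us are those of Blanke and Bosq [2], for a particular family of conditions in continuous time, and of Amorino and Gloter [1], for diffusions. Upper bounds under mixing conditions are given in [3], [5] and [7]. Brock and Nagler [3] also prove a lower bound with observations repeated in blocks, and remark that the worst dependence allowed by a mixing bound is in general not known.

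For Watanabe's coefficient we construct the worst dependence, up to constants. The difficulty is that many time scales may contribute equally to the sum in (1.1), so one process must realize all their contributions at once. Our main device for this is a knockout tournament whose rounds are replayed at different frequencies.

Section 2 fixes the model. In Section 3 we prove the upper bound, construct the least favourable sequences, and obtain the theorems. Section 4 contains two examples, and Section 5 credits the borrowed techniques.

## § 2. Formulation of the problem and Assumptions.

Let $\Theta=\{\theta_1,\theta_2\}$, and let $Z_t=(X_t,\Theta_t)$, $t\ge1$, be a training sequence in $R^N\times\Theta$. Densities and norms on this space refer to the product of Lebesgue measure $\mu$ and counting measure. Let $p^{(t)}$ be the density of $Z_t$. The optimal discriminant function at instant $n$ is

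$$
D^{(n)}(x)=p^{(n)}(x,\theta_1)-p^{(n)}(x,\theta_2).
$$

A discriminant function $d$ chooses $\theta_1$ where $d\ge0$ and $\theta_2$ elsewhere. As in [14], it is judged on a fresh observation from $p^{(n)}$. With the convention $\operatorname{sgn}0=1$, its probability of misclassification exceeds the Bayes error by

$$
e_n(d)=\int|D^{(n)}|\,1\{\operatorname{sgn}d\ne\operatorname{sgn}D^{(n)}\}\,dx .\tag{2.1}
$$

Fix $N$ and positive numbers $s,L,P_0$. The letters $c,C$ denote positive constants depending only on these four quantities, and $\asymp$ means that the ratio of two sides lies between two such constants. Let $M_0\ge2\cdot4^N$ be a sufficiently large constant of the same kind; it is chosen in Lemma 4. Put $\ell=\lceil s\rceil$ and

$$
\nabla_zf(x)=\sum_{i=0}^{\ell}(-1)^i\binom{\ell}{i}f(x+iz).
$$

The remaining parameters are free. They are numbers $\delta_t\ge0$, a sequence $\infty=g_0\ge g_1\ge\cdots\ge0$ in which infinite terms are allowed, and $M\in[M_0,\infty]$. The following assumptions are imposed for all $t\ge1$.

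**ASSUMPTION 1.** $p^{(t)}\le P_0$.

**ASSUMPTION 2.** $\sup|p^{(t+1)}-p^{(t)}|\le\delta_t$.

**ASSUMPTION 3.** Whenever $g_k<\infty$, the conditional law of $Z_{t+k}$ given $Z_1,\dots,Z_t$ almost surely has a density which differs from $p^{(t+k)}$ by at most $g_k$ at every point.

**ASSUMPTION 4.** $|\nabla_zp^{(t)}(x,\theta)|\le L\|z\|^s$ for all $x,z,\theta$.

**ASSUMPTION 5.** $\mu\{x:p^{(t)}(x,\theta)\neq0\}\le M$ for each $\theta$.

In the notation of [14], Assumption 3 bounds $\sup_mG_{k,m}$ by $g_k$. For $s=1$, Assumption 4 is the Lipschitz condition. For $M=\infty$, Assumption 5 is void.

We study the minimax risks

$$
R_n(M)=\inf_{\hat D}\sup E\int(\hat D-D^{(n)})^2dx,\qquad 
\mathcal E_n(M)=\inf_{\hat D}\sup E\,e_n(\hat D).\tag{2.2}
$$

The infimum is over all measurable functions $\hat D(x;Z_1,\dots,Z_n)$, which may depend on the parameters. The supremum is over all sequences satisfying Assumptions 1–5.

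For an integer $1\le w\le n$ and $0<h\le1$, define

$$
\Delta_w=\sum_{t=n-w+1}^{n-1}\delta_t,\qquad \varphi_M(u)=\min(u,Mu^2),
$$

$$
A_M=\frac1w\sum_{\substack{0\le k<w\\ g_k>1/M}}\min(g_k,h^{-N}),\qquad
B_M=\frac Mw\Big(\sum_{k=1}^{w-1}\frac{\min(g_k,1/M)}{\sqrt k}\Big)^2 .\tag{2.3}
$$

For $M=\infty$ we read $1/M=0$, $\varphi_\infty(u)=u$ and $B_\infty=0$. Finally, put

$$
r_n(M)=\inf_{w,h}\{\varphi_M(h^s+\Delta_w)+A_M+B_M\}.\tag{2.4}
$$

**REMARK.** For the same $w$ and $h$,

$$
A_M+B_M\le17A_\infty .\tag{2.5}
$$

Indeed, $A_M\le A_\infty$. If $M<\infty$, then $1/M\le h^{-N}$ and the monotonicity of $g$ give $\min(g_k,1/M)\le\min(1/M,wA_\infty/k)$ for $1\le k<w$. The sum in $B_M$ is therefore at most

$$
\int_0^\infty\min(1/M,wA_\infty/u)\,u^{-1/2}du=4(wA_\infty/M)^{1/2},
$$

so that $B_M\le16A_\infty$.

## § 3. Main results.

Let $I=[-1/2,1/2]^N$, and put

$$
K(y)=\sum_{i=1}^{\ell}(-1)^{i+1}\binom{\ell}{i}i^{-N}1_I(y/i),\qquad K_h(y)=h^{-N}K(y/h).
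$$

Then $\|K_h\|_1\le C$, $\|K_h\|_\infty\le Ch^{-N}$, and

$$
f-K_h*f=\int_I\nabla_{hz}f\,dz .\tag{3.1}
$$

**LEARNING ALGORITHM.** Put $\rho_t=1$ if $\Theta_t=\theta_1$, and $\rho_t=-1$ otherwise. Given $w$ and $h$, use

$$
\hat D_{w,h}(x)=\frac1w\sum_{t=n-w+1}^n\rho_tK_h(x-X_t).\tag{3.2}
$$

**LEMMA 1.** *Under Assumptions 1–5,*

$$
E\int(\hat D_{w,h}-D^{(n)})^2dx\le C\{\varphi_M(h^s+\Delta_w)+A_M+B_M\}.
$$

**PROOF.** Let $U_t(x,\theta)=K_h(x-X_t)1\{\Theta_t=\theta\}$, and let $\hat p$ be the average of $U_t$ over the last $w$ instants. It suffices to bound $E\|\hat p-p^{(n)}\|_2^2$.

Suppose that $\|f\|_1\le C$, that $\|f\|_\infty\le Cu$, and that $\{f\ne0\}$ has measure at most $CM$. Then $\|f\|_2^2\le C\varphi_M(u)$. This applies with $u=\Delta_w$ to $p^{(t)}-p^{(n)}$ for $n-w<t\le n$. It also applies with $u=h^s$ to $\nabla_{hz}p^{(n)}$ for $z\in I$. By (3.1) and the inequalities of Minkowski and Young,

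$$
\|E\hat p-p^{(n)}\|_2^2\le C\varphi_M(h^s+\Delta_w).\tag{3.3}
$$

For the variance, renumber the last $w$ instants as $1,\dots,w$. Let $E_t$ be conditional expectation given the renumbered $Z_1,\dots,Z_t$, with $E_t=E$ for $t\le0$. Assumption 3 remains true for this shorter history, by averaging. Put

$$
W_{t,k}=E_{t-k}U_t-EU_t\qquad(k\ge0).
$$

This vanishes for $k\ge w$, so in this proof we may take $g_k=0$ for $k\ge w$. We have

$$
\|W_{t,k}\|_1\le C,\qquad \|W_{t,k}\|_\infty\le C\min(g_k,h^{-N}).\tag{3.4}
$$

Almost surely, a conditional density of $Z_t$ vanishes almost everywhere on $\{p^{(t)}=0\}$. For $M<\infty$, Young's inequality therefore gives

$$
\|W_{t,k}\|_2\le CM^{1/2}g_k.\tag{3.5}
$$

Let $q$ be the least integer with $g_q\le1/M$, so that $1\le q\le w$. Write $U_t-EU_t=\xi_t+W_{t,q}$, where $\xi_t=W_{t,0}-W_{t,q}$. Then $E_{t-k}\xi_t$ equals $W_{t,k}-W_{t,q}$ for $k<q$, and is zero for $k\ge q$. Since

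$$
E\langle\xi_{t-k},\xi_t\rangle=E\langle\xi_{t-k},E_{t-k}\xi_t\rangle,
$$

the two bounds in (3.4) give

$$
E\Big\|\sum_t\xi_t\Big\|_2^2\le Cw\sum_{k<q}\min(g_k,h^{-N})=Cw^2A_M.\tag{3.6}
$$

If $M=\infty$, then $W_{t,q}=0$ and nothing remains. Otherwise $W_{t,q}$ is the sum of $\zeta_{t,k}=W_{t,k}-W_{t,2k}$ over those $k=q,2q,4q,\dots$ which are less than $w$. Now $\zeta_{t,k}$ is determined by the history up to $t-k$, and $E_{t-2k}\zeta_{t,k}=0$. Hence $E\langle\zeta_{t,k},\zeta_{t',k}\rangle=0$ for $|t-t'|\ge k$, and (3.5) gives

$$
E\Big\|\sum_t\zeta_{t,k}\Big\|_2^2\le CMwkg_k^2 .
$$

For $k\ge q$ we have $\sqrt k\,g_k\le2\sum_{k/2<i\le k}i^{-1/2}\min(g_i,1/M)$. Minkowski's inequality over the above values of $k$ now yields $E\|\sum_tW_{t,q}\|_2^2\le Cw^2B_M$. Together with (3.3) and (3.6), this is the assertion. ∎

The lower bounds are first constructed on a finite alphabet. Let $m=2^J$ with $J\ge1$, and let $\mathcal Y=\{1,\dots,m/2\}\times\Theta$. A vector $\sigma\in\{-1,1\}^{m/2}$ assigns signs to the letters by

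$$
\sigma(i,\theta_1)=\sigma_i,\qquad\sigma(i,\theta_2)=-\sigma_i .
$$

Thus exactly half of the letters have each sign.

Let $w\ge1$ and $\infty=\Gamma_0\ge\Gamma_1\ge\cdots\ge0$ be given. An **$\varepsilon$-family** for $(m,w,\Gamma)$ consists of a non-empty set $\Sigma$ of sign vectors and, for each $\sigma\in\Sigma$, the law $P_\sigma$ of a strictly stationary $\mathcal Y$-valued sequence $(Y_t)$, with the following properties.

**(Y1)** $P_\sigma(Y_t=y)=(1+\varepsilon\sigma(y))/m$.

**(Y2)** $|P_\sigma(Y_{t+k}=y\mid Y_u,\,u\le t)-P_\sigma(Y_t=y)|\le4\Gamma_k/m$ almost surely, for $k\ge1$.

**(Y3)** For each $i$ there is an involution $\sigma\mapsto\sigma^i$ of $\Sigma$ which reverses the $i$-th coordinate, and possibly others, such that the laws of $(Y_1,\dots,Y_w)$ under $P_\sigma$ and $P_{\sigma^i}$ have total variation distance at most $1/2$.

By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices for (Y3). We also recall that the divergence of the Bernoulli law with parameter $p$ from that with parameter $p'$ is at most $(p-p')^2/\{p'(1-p')\}$.

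The next lemma is the main step.

**LEMMA 2.** *Let $0<\varepsilon_0\le1$, and suppose that*

$$
\varepsilon_0^2\le\frac1w\sum_{\substack{0\le k<w\\ \Gamma_k>1}}\min(\Gamma_k,m).\tag{3.7}
$$

*Then there is an $\varepsilon$-family for $(m,w,\Gamma)$ with $\varepsilon_0/200\le\varepsilon\le\varepsilon_0$.*

**PROOF.** For $1\le j\le J$, put

$$
k_j=\#\{0\le k<w:\Gamma_k>2^{j-1}\},\qquad S=\sum_{j=1}^J2^jk_j .
$$

Then $w\ge k_1\ge\cdots\ge k_J\ge1$. If $\Gamma_k>1$, the largest $j\le J$ with $2^{j-1}<\Gamma_k$ satisfies $2^j\ge\min(\Gamma_k,m)$. Interchanging the sums over $j$ and $k$, we obtain $S\ge w\varepsilon_0^2$.

Let $\tau_j$ be the largest power of two not exceeding $k_j$, and put

$$
\eta=\varepsilon_0/50,\qquad\eta_j=\eta\,2^jk_j/S .
$$

Since $\sum_j\eta_j=\eta\le1/50$,

$$
\prod_j(1-2\eta_j)\ge\tfrac12,\qquad\prod_j(1+2\eta_j)\le2.\tag{3.8}
$$

Let $\Sigma$ contain all sign vectors, and let $\sigma^i$ differ from $\sigma$ in the $i$-th coordinate only.

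*The tournament.* The $m$ letters are the players. In round $j$ the surviving players are paired uniformly at random. Independently in each pair $\{y,y'\}$, player $y$ wins with probability

$$
\tfrac12\{1+\eta_j(\sigma(y)-\sigma(y'))\},\tag{3.9}
$$

and the loser leaves. After $J$ rounds one champion remains.

*The sequence.* Choose a phase $\omega$ uniformly from $\{0,\dots,\tau_1-1\}$. At every integer instant $t\equiv\omega\pmod{\tau_j}$, replay round $j$ among the current survivors of round $j-1$, using fresh randomness. All players enter round 1, and rounds due at the same instant are played in increasing order. Since $\tau_{j+1}$ divides $\tau_j$, a replay of one round is accompanied by a replay of all later rounds.

Let $Y_t$ be the champion at instant $t$. The uniform phase makes this sequence strictly stationary. Given $\omega$, the results in force at any one instant have the law of a single tournament.

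*Proof of* (Y1). Players of the same sign are exchangeable, and any two assignments of signs differ by a permutation of the players. Hence (Y1) holds with $\varepsilon=E\sigma(Y_t)$, and this number does not depend on $\sigma$.

Call a game mixed if its players have opposite signs. By (3.9), the expected sign of the winner exceeds the average sign of the two players by $2\eta_j$ in a mixed game, and by zero otherwise. The average sign of all players is zero. Therefore

$$
\varepsilon=\sum_j2\eta_j\pi_j,
$$

where $\pi_j$ is the expected proportion of mixed games in round $j$.

Two given players meet in round $j$ exactly when they are kept apart and both win in each earlier round, and are then paired. The pairing probabilities do not depend on (3.9). By (3.8), the probability of this event is thus at least $1/4$ of its value in a fair tournament. In a fair tournament all pairs are equally likely to meet, and more than half of the pairs are mixed. So $1/8\le\pi_j\le1$, and $\eta/4\le\varepsilon\le2\eta$, which is within the required range.

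*Proof of* (Y2). Condition on $\omega$ and on all plays up to instant $t$. Suppose that exactly the rounds $1,\dots,j$ are not replayed during $(t,t+k]$. If $j=0$, the conditional law of $Y_{t+k}$ equals its marginal law.

If $j\ge1$, then $k<\tau_j\le k_j$, so $\Gamma_k>2^{j-1}$. To be champion at $t+k$, a player must win $J-j$ fresh games. By (3.8), its conditional probability of doing so is at most

$$
2\cdot2^{-(J-j)}=2^{j+1}/m\le4\Gamma_k/m .
$$

Its marginal probability is at most $2/m$, which obeys the same bound. The difference of these two non-negative numbers is therefore at most $4\Gamma_k/m$ in absolute value. Averaging gives (Y2).

*Proof of* (Y3). Fix $\omega$. Record the pairings and results of every play which is in force at one of the instants $1,\dots,w$. This record determines $Y_1,\dots,Y_w$. With each play of a round $j\ge2$, it contains the play which supplied the participants. It includes at most

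$$
w/\tau_j+2\le3w/\tau_j\le6w/k_j
$$

plays of round $j$.

Replacing $\sigma$ by $\sigma^i$ affects only games involving $(i,\theta_1)$ or $(i,\theta_2)$. By (3.8), a given player takes part in a given play of round $j$ with probability at most $4\cdot2^{-j}$. In an affected game the probability (3.9) changes by at most $2\eta_j$ and stays in $[1/4,3/4]$. The divergence for that game is thus at most $22\eta_j^2$.

Reveal the record round by round. By the chain rule, its divergence is at most

$$
\sum_j\frac{6w}{k_j}\cdot8\cdot2^{-j}\cdot22\eta_j^2
=\frac{1056\,w\eta^2}{S}\le\frac{1056}{2500}<\frac12 .
$$

The law of $\omega$ does not depend on $\sigma$, so (Y3) follows. ∎

When $M$ is finite, a second construction is needed for the lags at which the dependence is weak.

**LEMMA 3.** *The conclusion of Lemma 2 remains true if* (3.7) *is replaced by*

$$
\varepsilon_0\le w^{-1/2}\sum_{k=1}^{w-1}k^{-1/2}\min(\Gamma_k,1).\tag{3.10}
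$$

**PROOF.** Let $\Sigma$ consist of the two constant vectors, and let every involution exchange them. Put $u_k=\min(\Gamma_k,1)$, and let $0\le\kappa\le1/(5\sqrt w)$. Take three independent sequences of independent variables:

* votes $\xi_t\in\{-1,1\}$ with mean $\sigma_1\kappa$;
* lags $\Lambda_t\in\{0,\dots,w-1\}$ with $P(\Lambda_t\ge k)=u_k$ for $1\le k<w$;
* indices $i_t$ uniform on $\{1,\dots,m/2\}$.

Set $Y_t=(i_t,\theta_1)$ or $(i_t,\theta_2)$ according as the majority of $\xi_{t-\Lambda_t},\dots,\xi_t$ is positive or negative. Ties are settled by independent fair coins. The sequence is stationary. By symmetry it satisfies (Y1) with a continuous function $\varepsilon=\varepsilon(\kappa)$, and $\varepsilon(0)=0$.

On the event $\Lambda_{t+k}<k$, the letter $Y_{t+k}$ uses no variable with index at most $t$. The difference in (Y2) is therefore at most $2u_k/m$. Moreover, $Y_1,\dots,Y_w$ use only the votes $\xi_{2-w},\dots,\xi_w$. The divergence in (Y3) is thus at most $8w\kappa^2/(1-\kappa^2)\le1/3$.

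It remains to estimate $\varepsilon(\kappa)$. Let $T_j$ be the sum of $j\le w$ fair votes. The likelihood ratio of votes with mean $\kappa$ to fair votes is $(1-\kappa^2)^{j/2}\exp(T_j\operatorname{artanh}\kappa)$. Hence the majority of $j$ votes with mean $\kappa$ has expectation

$$
(1-\kappa^2)^{j/2}E\sinh(|T_j|\operatorname{artanh}\kappa)\ge\tfrac{24}{25}\,\kappa E|T_j|\ge\tfrac12\kappa\sqrt j .
$$

Here we used $E|T_j|\ge(ET_j^2)^{3/2}(ET_j^4)^{-1/2}\ge(j/3)^{1/2}$. Also

$$
E\sqrt{\Lambda_t+1}=1+\sum_{k=1}^{w-1}u_k(\sqrt{k+1}-\sqrt k)\ge\frac13\sum_{k=1}^{w-1}\frac{u_k}{\sqrt k}.
$$

By (3.10), $\varepsilon(\kappa)\ge\varepsilon_0/30$ at $\kappa=1/(5\sqrt w)$. By continuity, some admissible $\kappa$ gives $\varepsilon=\varepsilon_0/30$. ∎

We next turn a sequence of letters into a training sequence.

**LEMMA 4.** *Let $V$ be finite, $M_0\le V\le M$, $0<a\le1/V$ and $h=a^{1/s}$. Let $w$ be the largest integer in $[1,n]$ with $\Delta_w\le a$. Let $m$ be the power of two satisfying*

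$$
4^{-N}Vh^{-N}\le m<2\cdot4^{-N}Vh^{-N},\tag{3.11}
$$

*and put $\Gamma_k=Vg_k$. If there is an $\varepsilon$-family for $(m,w,\Gamma)$ with $0<\varepsilon\le aV$, then*

$$
R_n(M)\ge c\,\varepsilon^2/V,\qquad\mathcal E_n(M)\ge c\,\varepsilon .
$$

*If all $\delta_t=0$, the sequences used for these bounds are strictly stationary.*

**PROOF.** Fix a $C^\infty$ probability density $\psi$ supported in $[0,1]^N$, with $\psi\le2$ everywhere and $\psi\ge1$ on $[1/4,3/4]^N$. Put $v=V^{1/N}$ and

$$
f(x,\theta)=\psi(x/v)/(2V).
$$

This is a probability density. The cube $[v/4,3v/4]^N$ contains $\lfloor v/(2h)\rfloor^N\ge(v/(4h))^N\ge m/2$ cubes of side $h$ with disjoint interiors. Choose $m/2$ of them, with lower corners $x_i$. For $y=(i,\theta')$ define

$$
\psi_y(x,\theta)=h^{-N}\psi((x-x_i)/h)\,1\{\theta=\theta'\},\qquad\bar\psi=\frac1m\sum_y\psi_y .
$$

At each point at most one $\psi_y$ is non-zero, so $\bar\psi\le2\cdot4^N/V$ by (3.11). Let $0<\alpha\le4^{-N}/8$ be a constant to be chosen. Then $\alpha\bar\psi\le f$.

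Put $\lambda_t=1$ for $t\ge n$, and

$$
\lambda_t=\max\{0,\,1-(\delta_t+\cdots+\delta_{n-1})/a\}\qquad(t<n).
$$

Then $|\lambda_{t+1}-\lambda_t|\le\delta_t/a$. By the maximality of $w$, we have $\lambda_t=0$ for $1\le t\le n-w$.

Given the sequence $Y$, draw the $Z_t$ independently from the probability densities

$$
f+\alpha\lambda_t(\psi_{Y_t}-\bar\psi).\tag{3.12}
$$

If all $\delta_t=0$, then all $\lambda_t=1$ and $Z$ is strictly stationary. By (Y1),

$$
p^{(t)}=f+\lambda_tf_\sigma,\qquad f_\sigma=\frac{\alpha\varepsilon}m\sum_y\sigma(y)\psi_y .
$$

We check the assumptions. Since $|f_\sigma|\le f\le1/V$, Assumption 1 holds when $M_0\ge2/P_0$. Assumption 5 holds because the patterns lie in $[0,v]^N$. Since $|f_\sigma|\le2\cdot4^N\alpha a\le a$, Assumption 2 holds.

For Assumption 3, condition first on $(Y_u,Z_u)$ for $u\le t$. By (3.12), (Y2) and (3.11), the conditional density of $Z_{t+k}$ differs from its marginal density by at most

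$$
2\alpha h^{-N}\cdot4Vg_k/m\le8\cdot4^N\alpha g_k\le g_k .
$$

Averaging gives the same bound for the history of $Z$ alone.

For Assumption 4, suppose that $|F|\le u$ and that the derivatives of order $\ell$ of $F$ are bounded by $Cu\,b^{-\ell}$. Then

$$
|\nabla_zF|\le Cu\min(1,\|z\|/b)^\ell\le Cu(\|z\|/b)^s .
$$

Apply this to $f$ with $(u,b)=(1/V,v)$, and to $f_\sigma$ with $(u,b)=(C\alpha a,h)$. We obtain $|\nabla_zp^{(t)}|\le C(M_0^{-1}+\alpha)\|z\|^s$, where $C$ depends only on $N$ and $s$. Now fix $M_0$ large and $\alpha$ small enough that this coefficient is at most $L$.

Finally, $Z_1,\dots,Z_n$ are generated from $Y_{n-w+1},\dots,Y_n$ by a random mechanism which does not depend on $\sigma$. By (Y3), their laws under $\sigma$ and $\sigma^i$ have total variation distance at most $1/2$. The two error probabilities of any guess of $\sigma_i$ thus add up to at least $1/2$. Averaged over $\Sigma$, the error probability is at least $1/4$.

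The function $|D^{(n)}|$ does not depend on $\sigma$ and has integral $\alpha\varepsilon$. On the $i$-th cube, $D^{(n)}$ has the sign $\sigma_i$ wherever it is non-zero. For each such $x$, regard $\operatorname{sgn}\hat D(x)$ as a guess of $\sigma_i$. By (2.1), the average of $E\,e_n(\hat D)$ over $\Sigma$ is at least $\alpha\varepsilon/4$.

A wrong sign also implies $|\hat D-D^{(n)}|\ge|D^{(n)}|$. By the Cauchy–Schwarz inequality, the average integrated squared error is therefore at least

$$
\frac14\int(D^{(n)})^2dx\ge\frac{\alpha^2\varepsilon^2}{4V}.\qquad∎
$$

The four lemmas give the following two theorems, which we prove together.

**THEOREM 1.** *Under Assumptions 1–4, for every $n$, every non-increasing $g$ and all drift bounds $\delta_t$,*

$$
R_n(\infty)\asymp r_n(\infty)=\inf_{1\le w\le n,\ 0<h\le1}\Big\{h^s+\Delta_w+\frac1w\sum_{k=0}^{w-1}\min(g_k,h^{-N})\Big\}.\tag{3.13}
$$

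**THEOREM 2.** *Under Assumptions 1–5, for the same $n,g,\delta$ and every $M_0\le M<\infty$,*

$$
R_n(M)\asymp r_n(M),\qquad\mathcal E_n(M)\asymp\min\{1,(Mr_n(M))^{1/2}\}.\tag{3.14}
$$

*In both theorems the algorithm* (3.2), *with suitable $w$ and $h$, attains the stated orders. If all $\delta_t=0$, one may fix $w=n$ in the infimum, and the lower bounds hold already for strictly stationary sequences.*

**PROOF.** Lemma 1 gives the upper bounds for $R_n$. For finite $M$, the set $\{D^{(n)}\ne0\}$ has measure at most $2M$. Hence

$$
e_n(d)\le\min\{1,(2M)^{1/2}\|d-D^{(n)}\|_2\},\tag{3.15}
$$

which gives the upper bound for $\mathcal E_n$.

For the lower bounds, let $M_0\le M\le\infty$. Write $r$ for the infimum (2.4), restricted to $w=n$ if all $\delta_t=0$. The term $k=0$ of $A_M$ shows that $r\ge1/n$. Taking $h=1$ and a window with $\Delta_w=0$, we see from (2.5) that $r\le18$.

Let $0<a\le1/M_0$, and put

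$$
V=\min(M,1/a),\qquad\varepsilon_0=aV=\min(1,Ma).
$$

Then $\varepsilon_0^2=V\varphi_M(a)$. Take $h,w,m,\Gamma$ as in Lemma 4, and note that $w=n$ if all $\delta_t=0$. We distinguish two cases.

*Case 1: $A_V+B_V\ge2\cdot4^N\varphi_M(a)$.* By (3.11), the right side of (3.7) is at least $4^{-N}VA_V$. The square of the right side of (3.10) equals $VB_V$. So at least one of (3.7) and (3.10) holds. Lemmas 2–4 give

$$
R_n(M)\ge c\,\varphi_M(a),\qquad\mathcal E_n(M)\ge c\min(1,Ma).\tag{3.16}
$$

*Case 2: $A_V+B_V<2\cdot4^N\varphi_M(a)$.* We claim that $A_M+B_M\le C\varphi_M(a)$. This is immediate if $V=M$. Otherwise $V=1/a$ and $\varphi_M(a)=a$, and (2.5) gives

$$
A_M+B_M\le17A_\infty\le17(A_V+1/V)\le Ca .
$$

Also $\varphi_M(h^s+\Delta_w)\le\varphi_M(2a)\le4\varphi_M(a)$. Thus Case 2 implies $r\le C_1\varphi_M(a)$ for a constant $C_1$, which we may take to be at least $9M_0$.

Now choose $a$ so that $\varphi_M(a)=r/(2C_1)$. This choice is admissible, because $r/(2C_1)\le1/M_0=\varphi_M(1/M_0)$. It excludes Case 2, so (3.16) holds. For finite $M$ we have $\min(1,Ma)=\min\{1,(M\varphi_M(a))^{1/2}\}$, and both lower bounds follow. ∎

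Theorems 3 and 4 of [14] assume that the patterns essentially stay in sets of bounded measure. The next theorem determines how fast that measure may grow.

**THEOREM 3.** *In the setting of Theorem 2,*

$$
c\min\{1,MR_n(\infty)\}\le\mathcal E_n(M)\le\{2MR_n(\infty)\}^{1/2}.\tag{3.17}
$$

*Consequently, for any finite $M_n\ge M_0$, we have $\mathcal E_n(M_n)\to0$ if and only if $M_nR_n(\infty)\to0$.*

**PROOF.** The upper bound follows from (3.15). For the lower bound, observe that

$$
u\le\varphi_M(u)+(\varphi_M(u)/M)^{1/2}
$$

and

$$
A_\infty\le A_M+\frac1w\sum_{k=1}^{w-1}\min(g_k,1/M)\le A_M+(B_M/M)^{1/2}.
$$

Add these inequalities with $u=h^s+\Delta_w$, and take the infimum. This gives

$$
Mr_n(\infty)\le Mr_n(M)+2(Mr_n(M))^{1/2}.
$$

Hence $\min\{1,Mr_n(\infty)\}\le3\min\{1,(Mr_n(M))^{1/2}\}$, and Theorems 1 and 2 apply. ∎

**REMARK.** These are minimax statements. The least favourable sequences depend on $n$ and need not be Markov. Their marginals are constant from instant $n$ onward, and their dependence coefficients vanish at all sufficiently large lags. They therefore also satisfy the two limit conditions on drift and dependence in [14].

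## § 4. Examples.

**EXAMPLE 1.** We return to the hypotheses of [14], where $s=1$. The smallest bound available there is $b_n=n^{-1/(N+1)}$. If $\delta_t$ is non-increasing, then

$$
R_n(\infty)=O(b_n)\iff g_n=O(b_n)\ \text{ and }\ n\delta_n=O(b_n).\tag{4.1}
$$

For large $n$, the conditions on the right are (3.42) and (3.41) of [14].

For sufficiency, take $w=\lceil n/2\rceil$ and $h=b_n$ in (3.13). For necessity, note first that $A_\infty\ge\min(g_n,1)$, which gives the condition on $g$. Next, $h+(wh^N)^{-1}=O(b_n)$ forces $w$ to be at least a fixed fraction of $n$. The condition on $\delta$ then follows from $\Delta_w\ge(w-1)\delta_n$.

Now let $0<\beta\le1/(N+1)$, $g_k=k^{-\beta}$ and $\delta_t=Ht^{-1-\beta}$ with $H\ge0$. This is the setting of [14] with $h_n=b_n=n^{-\beta}$. With constants depending also on $\beta$ and $H$, we have for $M_0\le M<\infty$

$$
R_n(\infty)\asymp n^{-\beta},\qquad
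\mathcal E_n(M)\asymp\min\Big\{1,\ Mn^{-\beta}+\Big(\frac{M^{N+1}}n\Big)^{1/(N+2)}\Big\}.\tag{4.2}
$$

The first relation follows from the choice of $w,h$ and the bound $A_\infty\ge\min(g_n,1)$ used above. For the second, put $x=Mn^{-\beta}$, $h=(Mn)^{-1/(N+2)}$ and $y=Mh$, so that the sum in (4.2) is $x+y$.

Theorem 3 gives the lower bound $c\min(1,x)$. For every bandwidth $h'$, comparison with $h$ shows that $M\varphi_M(h')+M/(nh'^N)\ge\min(1,y^2)$. Theorem 2 therefore gives the lower bound $c\min(1,y)$.

For the upper bound, we may suppose that $x\le1$. With $w=\lceil n/2\rceil$,

$$
M\varphi_M(h+\Delta_w)\le C(x^2+y^2),\qquad MA_M\le C(y^2+x^{1/\beta})\le C(x^2+y^2).
$$

If $\beta<1/2$, then $MB_M\le Cx^2$. If $\beta=1/2$, then $N=1$ and $y=x^{2/3}$, so $MB_M\le Cx^2\log^2(e/x)\le Cy^2$. This proves (4.2).

Thus no procedure improves the order in Theorem 2 of [14] uniformly over this class. The bound $(Mn^{-\beta})^{1/2}$ of its Theorem 4 has the correct order when $M$ is of order $n^\beta$. For fixed $M$, the correct order is the strictly smaller $n^{-\min\{\beta,1/(N+2)\}}$.

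**EXAMPLE 2.** Suppose that $n$ observations are taken during a period of length $T$. Let $\delta_t=0$ and $g_k=G(kT/n)$ for $k\ge1$, where $G\ge0$ is non-increasing on $(0,\infty)$ and not identically zero. Put

$$
I_T(h)=\frac1T\int_0^T\min(G(u),h^{-N})\,du .
$$

For $w=n$, monotonicity gives $I_T(h)\le A_\infty\le I_T(h)+(nh^N)^{-1}$. The constants in Theorem 1 do not depend on $g$. Hence, for all $n$ sufficiently large in terms of $T$ and $G$,

$$
R_n(\infty)\asymp\inf_{0<h\le1}\{h^s+I_T(h)\}.\tag{4.3}
$$

As $T\to\infty$, the right side is $O(1/T)$ if and only if $\int_0^\infty G<\infty$. Sufficiency is clear. Conversely, a bound $O(1/T)$ forces $h\to0$, and monotone convergence gives integrability. In this model, therefore, an integrability condition of the type introduced in [4] is necessary for any procedure to have the rate $1/T$ uniformly.

For $G(u)=1/u$, the order in (4.3) is $T^{-1}\log T$. For $G(u)=1/\{u\log(e/u)\}$ on $(0,1]$ and $G=0$ afterwards, it is $T^{-1}\log\log T$. In both cases each dyadic range of lags contributes only $O(1/T)$. The unbounded factor in the lower bound comes from adding the biases of many rounds in Lemma 2.

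## § 5. Acknowledgement.

The model, the covariance estimate behind (3.6), and the passage (3.15) from estimation to classification are taken from [14]. The decomposition into conditional expectations in Lemma 1 is the mixingale method of McLeish [11]. The weights $k^{-1/2}$ in $B_M$ correspond to the condition of Maxwell and Woodroofe [9] and the inequality of Peligrad and Utev [12]. The finite-difference kernel is a standard one, used for instance in [6]. The testing step of Lemma 4 is the method of Assouad and Le Cam, for which see [13]. Spreading a perturbation over a large volume follows [6] and [8], and switching it on gradually follows [10].
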